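\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Prop}{\underline{Proposition}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{Exact Worst-Case Rate of the Log-Determinant Estimator for Regular
Multilayer Perceptrons with Heavy-Tailed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-determinant estimator of a regular multilayer perceptron (MLP) is known to be
asymptotically optimal when the input has three moments. We determine how far this
assumption can be lowered, for $\tanh$ networks with a compact set of weights. Two
moments suffice, and no smaller order does, even with Gaussian noise and a finite
information matrix. For $q\ge2$ inputs with tail index $s<2$ and an independent noise
with tail index $r>2$, the worst rate over all regular MLP is exactly
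$n^{-(r-1)/(2r-\tau)}$, where $\tau=s(q+1)/(q-1+s)$. For $q\ge3$ we also find the exact,
different, exponent of every regular one-hidden-layer MLP satisfying a rank condition. In
all our examples, discarding the largest inputs restores the rate $n^{-1/2}$.
\end{abstract}

\section{Introduction}
Let $(Y_t,Z_t)_{1\le t\le n}$ be i.i.d.\ observations in $\R^d\times\R^q$ from the model
\[
Y_t=F_{W^0}(Z_t)+\varepsilon_t
\]
where, throughout the paper,
\begin{itemize}
\item $F_W$ is a MLP of fixed architecture, with one or several $\tanh$ hidden layers and
an affine output layer. Each layer reads only the previous one. The first layer has units
$\tanh(u_j\cdot z+b_j)$, $1\le j\le h$. The weights $W$ range over a compact neighbourhood
$\Theta\subset\R^p$ of $W^0$.
\item The MLP is \emph{regular}: $F_W\ne F_{W^0}$ for $W\in\Theta\setminus\{W^0\}$, and the
$p$ columns of $\dot F:=\partial_WF_{W^0}$ are linearly independent functions of $z$ (see
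Fukumizu \cite{Fukumizu}).
\item The law $P$ of $Z$ is not carried by a Lebesgue null set.
\item The noise is independent of $Z$ and centered, with invertible covariance $\Gamma_0$.
\end{itemize}
We study a measurable minimizer $\hat W_n$ over $\Theta$ of
\[
U_n(W):=\log\det\Gamma_n(W),\qquad
\Gamma_n(W):=\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T .
\]
Rynkiewicz \cite{R1,R2}, following Yao \cite{Yao}, shows that
$\sqrt n(\hat W_n-W^0)$ tends in law to $\mathcal N(0,I_0^{-1})$ if $Z$ has a third
moment, where $I_0:=E(\dot F(Z)^T\Gamma_0^{-1}\dot F(Z))$. This is also the limit for
generalized least squares with $\Gamma_0$ known. Since a MLP is bounded, one could hope
that a finite $I_0$ is enough.

It is not. Standard tools lower the third moment to the second
(Proposition~\ref{P1}), but below the second moment the rate $n^{-1/2}$ can be lost, even
with Gaussian noise (Proposition~\ref{P3}). Our main result, Proposition~\ref{P2},
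measures the loss. For $0<s<2\le r$, consider the tail conditions
\begin{equation}\label{tails}
\mathrm{(a)}\ \ P(|Z|>x)\le Cx^{-s},\qquad\qquad
\mathrm{(b)}\ \ P(|\varepsilon|>x)\le Cx^{-r},
\end{equation}
and two classes of networks, each with its own number $k$:
\begin{itemize}
\item[(A)] All regular MLP with $q\ge2$ inputs. Here $k:=q-1$.
\item[(B)] The regular MLP $F_W(z)=a_0+\sum_ja_j\tanh(u_j\cdot z+b_j)$ with $q\ge3$ inputs
that satisfy a rank condition: whenever $(u_j^0)_{j\in J}$ does not span $\R^q$, the vectors
$(a_j^0)_{j\in J}$ are linearly independent. Here $k:=(q-2)/2$.
\end{itemize}
The rank condition holds for almost every $W^0$ if $d\ge\min(h,q-1)$. We prove that
\begin{equation}\label{rate}
\hat W_n-W^0=O_P(n^{-\rho}),\qquad \rho:=\frac{r-1}{2r-\tau}<\frac12,\qquad
\tau:=\frac{s(k+2)}{k+s}.
\end{equation}
For $r>2$ this order is reached, without any logarithmic factor and with $I_0$ finite. In
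class (A) it is reached by a network with two hidden layers, for all large $n$. In class
(B) it is reached by every network, for a suitable input law, along a subsequence. The
cause is that a very small change of the weights can fit one remote observation with a
large noise, while leaving most other remote observations unaffected.

The closest earlier work relates the rate of scalar least squares to the size of a local
envelope of the model (see Han and Wellner \cite{HW}, and Kuchibhotla and Patra
\cite{KP}). We take this idea from them. In particular, the passage from an envelope
exponent $\tau$ to $\rho$ is contained in \cite[Theorem 3.1]{KP}, up to an arbitrarily small
loss. The usual Lipschitz bound for a MLP gives only the exponent $s<\tau$, hence the rate
$n^{-1/(4-s)}$ when $r=2$. The lower bounds of \cite[Theorem 2]{HW} and
\cite[Theorem 5.2]{KP} use function classes built for that purpose, and those of Fan, Gu and
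Zhou \cite{FGZ} use ReLU networks that grow with $n$. The new points here are the two exact
envelope exponents, and matching lower bounds for the weights of a fixed regular network.

\section{The increments of $W\longmapsto U_n(W)$}
We begin with some notation. The Euclidean norm of a vector or a matrix is $|\cdot|$, and
$\|g\|^2:=E|g(Z)|^2$. The positive constants $c,C$ may change from line to line. They may
depend on the network and on the laws, but not on $n$ or $\delta$. We put
$f_W:=F_W-F_{W^0}$ and
\[
\delta_n:=n^{-\rho},\qquad \beta:=\frac{2-s}{k+2}\in(0,1),\qquad
R_\delta:=\delta^{-1/(1-\beta)} .
\]
These choices give
\begin{equation}\label{balance}
\delta R_\delta=R_\delta^\beta,\qquad
R_\delta^{-s}=\delta^2R_\delta^{\beta k}=\delta^\tau,\qquad
n\delta_n^\tau=(n\delta_n^2)^r .
\end{equation}

\subsection{Elementary bounds}
Let $m(z):=\min_j|u_j^0\cdot z|$. No $u_j^0$ is zero, because the outgoing weights of a
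constant unit would duplicate biases. On bounded sets of weights,
$|\partial_W^lF_W(z)|\le C(1+|z|)^l$ for $l\le3$. In these derivatives, a power of $z$ always
comes with a derivative of a first-layer unit, and the derivatives of $\tanh x$ are
$O(e^{-2|x|})$. So, for $l=1,2$ and $|W-W^0|\le1$,
\begin{equation}\label{sat}
|W-W^0|\,|z|\le m(z)/2\quad\Longrightarrow\quad
|\partial_W^lF_W(z)|\le C\bigl(1+|z|^le^{-m(z)}\bigr).
\end{equation}

Next, there are constants $T_0$ and $C_0\ge1$ such that, on $\Theta$,
\begin{equation}\label{ident}
|W-W^0|\le C_0\|f_W1_{|Z|\le T_0}\|\le C_0\|f_W\| .
\end{equation}
Otherwise $\|f_{W_i}1_{|Z|\le i}\|/|W_i-W^0|\to0$ for some sequence $(W_i)$. Along a
subsequence, $f_{W_i}/|W_i-W^0|$ tends pointwise to $f_W/|W-W^0|$ with $W\ne W^0$, or to
$\dot Fv$ with $|v|=1$. By Fatou's lemma the limit vanishes $P$-a.s. But it is a nonzero
analytic function, so its zero set is Lebesgue null, a contradiction. For the same reason
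$I_0$ is invertible whenever it is finite.

Now write $V_n(W):=U_n(W)-U_n(W^0)$, $\hat\Gamma:=\Gamma_n(W^0)$ and
\[
\xi_t(W):=f_W(Z_t)f_W(Z_t)^T-f_W(Z_t)\varepsilon_t^T-\varepsilon_tf_W(Z_t)^T .
\]
Then $\Delta_n(W):=\Gamma_n(W)-\hat\Gamma=\frac1n\sum_t\xi_t(W)$. Its mean $D(W)$ is
positive semidefinite with trace $\|f_W\|^2$, and $E|\xi_t(W)|^2\le C\|f_W\|^2$. By the
uniform law of large numbers, $\hat\Gamma\to\Gamma_0$ and $\sup_\Theta|\Delta_n-D|\to0$.
So, with probability tending to one, we have for all $W$
\begin{align}
-C|\Delta_n(W)|^2&\le V_n(W)-\tr\bigl(\hat\Gamma^{-1}\Delta_n(W)\bigr)\le0,\label{up}\\
V_n(W)&\ge c_0\|f_W\|^2-C|\Delta_n(W)-D(W)|,\label{low}
\end{align}
with $c_0>0$ fixed. Indeed, on the matrices larger than $\Gamma_0/2$, the function
$\log\det$ is concave with bounded first and second derivatives, and
$\det(I+\hat\Gamma^{-1}D)\ge1+\tr(\hat\Gamma^{-1}D)$.

\subsection{The largest term}
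The cost can fall by an amount of order $\delta_n^2$ only if a single observation
contributes that much. To state this, let $J_n(W):=\max_t|\varepsilon_t|\,|f_W(Z_t)|$.

\begin{Lem}\label{L1}
Assume (\ref{tails}a). For each $\gamma>0$ there is $c_\gamma>0$ such that, with probability
tending to one, for all $W\in\Theta$,
\[
J_n(W)\le c_\gamma n(\|f_W\|^2+\delta_n^2)\quad\Longrightarrow\quad
V_n(W)\ge\frac{c_0}2\|f_W\|^2-\gamma\delta_n^2 .
\]
\end{Lem}
\paragraph{proof}
Fix a small $\alpha>0$ and put $x=x(W):=\alpha n(\|f_W\|^2+\delta_n^2)\ge\alpha n^{1-2\rho}$.
By (\ref{low}), it suffices to bound each entry of $n(\Delta_n-D)(W)$ by $3x$.

Take a net of $\Theta$ with mesh $n^{-A}$ and $O(n^{Ap})$ points. With probability tending to
one, $\max_t|Z_t|\le n^{2/s}$ and $\max_t|\varepsilon_t|\le n$. Moreover,
\[
|D(W)-D(W')|\le CE\min\bigl(1,(1+|Z|)|W-W'|\bigr)\le C|W-W'|^{s/2}.
\]
So, for $A$ large, moving $W$ to the nearest point of the net changes each of $J_n$,
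$n\Delta_n$, $nD$ and $x$ by at most $1$.

Fix a point of the net and an entry $\xi_t$ of $\xi_t(W)$. Let $b:=x/M$,
$\xi_t':=\xi_t1_{|\xi_t|\le b}$ and $v:=nE\xi_t^2\le Cx/\alpha$. Then
$n|E\xi_t-E\xi_t'|\le v/b\le CM/\alpha$. Bennett's inequality, for centered terms bounded by
$2b$ with total variance at most $v$, gives
\[
P\Bigl(\Bigl|\sum_t(\xi_t'-E\xi_t')\Bigr|>x\Bigr)
\le2\Bigl(\frac{ev}{2bx}\Bigr)^{x/(2b)}\le2\Bigl(\frac{CM}{\alpha x}\Bigr)^{M/2}.
\]
For a large constant $M$, the sum of these bounds over the net tends to zero. Finally, if
$J_n(W)\le b/4$ and $n$ is large, then $|\xi_t|\le C+2J_n(W)\le b$, so no term is truncated.
The lemma follows with $c_\gamma:=\alpha/(8M)$. $\blacksquare$

\medskip
Under (\ref{tails}b), conditioning on $Z_t$ gives, for $0\le H\le C$,
\begin{equation}\label{jump}
P\bigl(\max_t|\varepsilon_t|H(Z_t)>x\bigr)\le Cnx^{-r}EH(Z)^r\le Cnx^{-r}\|H\|^2 .
\end{equation}

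\subsection{The local envelope}
We will apply (\ref{jump}) to
\[
H_\delta(z):=\sup\{|f_W(z)|:\ W\in\Theta,\ \|f_W\|\le\delta\}.
\]
By (\ref{ident}), the weights in this supremum satisfy $|W-W^0|\le C_0\delta$. Since
$H_\delta$ is bounded, the next two lemmas need a proof only for small $\delta$.

\begin{Lem}\label{L2}
In class (A), condition (\ref{tails}a) implies $\|H_\delta\|^2\le C\delta^\tau$.
\end{Lem}
\paragraph{proof}
We first show that, for $R\ge1$, $0<\eta\le1$ and any Borel set $S\subset\{|z|\le R\}$,
\begin{equation}\label{cells}
\int_SH_\delta^2\,dP\le C(1+\delta R)^k\eta^{-\beta k}\delta^2+C\eta^2P(S).
\end{equation}

\emph{Saturated units.} Let $K:=1+C_0\delta R+\log(1/\eta)$. If $z\in S$ and
$|u_j^0\cdot z|>K$, unit $j$ is within $C\eta$ of the sign of $u_j^0\cdot z$, for all
$|W-W^0|\le C_0\delta$. Split $S$ into at most $3^h$ parts according to these signs and to
the set $J:=\{j:|u_j^0\cdot z|\le K\}$. On each part, replace the units outside $J$ by their
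signs. This changes $f_W$ by at most $C\eta$.

\emph{Charts.} On one part, make a linear change of variable $z\mapsto y$ with
\[
|y|^2=\delta^2|z|^2+\sum_{j\in J}(u_j^0\cdot z)^2 .
\]
Then $|y|\le CK$ and, for $j\in J$, $u_j\cdot z=w_j\cdot y$ with $|w_j|\le1+C_0$. Put
$\lambda:=|y|2^{-\lfloor\log_2|y|\rfloor}$ if $|y|\ge1$, and $\lambda:=1$ otherwise. Write
\[
y=\lambda(y_0+v),\qquad y_0\in\mathbb Z^q,\quad v\in[0,1)^q,\quad\lambda\in[1,2).
\]
The point $y/\lambda$ lies in the unit ball or on a sphere of radius $2^l\le CK$. So $y_0$
takes only $O(K^{q-1})=O(K^k)$ values. For fixed $y_0$, unit $j\in J$ equals
$\tanh(\lambda(A+w_j\cdot v)+b_j)$ with $A:=w_j\cdot y_0$. Its derivatives of order $l\ge1$ in
$(\lambda,v)$ are at most $C_l(1+|A|)^le^{-2|A|}$, which is bounded uniformly in $A$. The later
layers are smooth, so the modified $f_W$ has uniformly bounded derivatives of each order in
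$(\lambda,v)$.

\emph{Cells.} Fix an integer $M>(q+1)/(\beta k)$. Cut $[1,2)\times[0,1)^q$ into
$\lceil\eta^{-1/M}\rceil^{q+1}$ equal cubes, and use Taylor polynomials of degree $M-1$. We
get a Borel partition of $S$, independent of $W$, into at most
\[
CK^k\eta^{-(q+1)/M}\le C(1+\delta R)^k\eta^{-\beta k}
\]
cells. On a cell $Q$, each component of $f_W$ is within $C\eta$ of a function $g$ in a
linear space that does not depend on $W$ and has bounded dimension. If $\|f_W\|\le\delta$,
then $\int_Qg^2dP\le C(\delta^2+\eta^2P(Q))$. Let $(e_l)$ be an orthonormal basis of this
space in $L^2(Q,P)$. Outside one null set, every $g$ in the space satisfies
$g^2\le(\int_Qg^2dP)\sum_le_l^2$. Hence
$\int_QH_\delta^2dP\le C(\delta^2+\eta^2P(Q))$, and summing over the cells gives (\ref{cells}).

Now, for $0\le i\le\log_2R_\delta$, apply (\ref{cells}) with $R=2^{-i}R_\delta$, $\eta=2^{-i}$
and $S=\{R/2<|z|\le R\}$. For the last $i$ take the whole ball. In all cases
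$P(S)\le CR^{-s}$. Adding the region $|z|>R_\delta$, we get
\[
\|H_\delta\|^2\le CR_\delta^{-s}+C\sum_i\Bigl(\delta^22^{i\beta k}
+\delta^2R_\delta^{\beta k}2^{-i(1-\beta)k}+R_\delta^{-s}2^{-i(2-s)}\Bigr).
\]
By (\ref{balance}), each of the three geometric sums is $O(\delta^\tau)$. $\blacksquare$

\medskip
For one hidden layer we use a theorem of Bronshtein and Ivanov \cite{BI}: for $\nu\ge2$ and
$0<\eta\le1$, a compact convex subset of the unit ball of $\R^\nu$ is within Hausdorff
distance $\eta$ of a polytope with at most $C_\nu\eta^{-(\nu-1)/2}$ vertices. The finite set
extracted below is similar to the kernels of computational geometry (see \cite{AHV}).

\begin{Lem}\label{L3}
In class (B), condition (\ref{tails}a) implies $\|H_\delta\|^2\le C\delta^\tau$.
\end{Lem}
\paragraph{proof}
Let $\|f_W\|\le\delta$ and $G_j(z):=\tanh(u_j\cdot z+b_j)-\tanh(u_j^0\cdot z+b_j^0)$. Uniformly
in $z$, $f_W=\sum_ja_j^0G_j+O(\delta)$. There is $c>0$ such that, for every $z\ne0$, the
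vectors $u_j^0$ with $|u_j^0\cdot z|\le c|z|$ do not span $\R^q$. The corresponding $a_j^0$ are
therefore independent. For the other units,
$|G_j(z)|\le C\delta(1+|z|)e^{-c|z|}\le C\delta$. So $|G_j|\le C(|f_W|+\delta)$ for all $j$, and
$\|G_j\|\le C\delta$. We can thus treat each unit separately.

Fix $j$ and write $u_j=\lambda(u_j^0+v)$ with $v\perp u_j^0$ and $|\lambda-1|+|v|\le C\delta$.
Since $\tanh(\lambda x+b_j)-\tanh(x+b_j^0)=O(\delta)$ uniformly in $x$, we have
$G_j=g_v+O(\delta)$, where
\[
g_v(z):=\tanh(y+v\cdot z)-\tanh y,\qquad y:=u_j^0\cdot z+b_j^0 .
\]
So $v$ belongs to the compact set
$\mathcal V:=\{v\perp u_j^0:|v|\le C\delta,\ \|g_v\|\le C\delta\}$.

Apply \cite{BI} with $\nu=q-1$ to approximate the convex hull of $\mathcal V$ within
$1/(2R_\delta)$. Project each vertex on this hull, and write the projection as a convex
combination of $q$ points of $\mathcal V$. Let $\mathcal V'$ consist of these points,
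together with a basis of the span of $\mathcal V$ chosen in $\mathcal V$ with maximal volume.
It has $O((\delta R_\delta)^k)$ elements. We claim that
\begin{equation}\label{kernel}
|g_v(z)|\le C\max_{v'\in\mathcal V'}|g_{v'}(z)|\qquad
\text{for }v\in\mathcal V,\ |z|\le R_\delta .
\end{equation}
We use the fact that $\tanh'(y+x)/\tanh'(y)$ lies between $e^{-2|x|}$ and $e^{2|x|}$.
\begin{itemize}
\item If $v\cdot z>2$, some $v'\in\mathcal V'$ has $v'\cdot z\ge v\cdot z-1$. Comparing the
last two unit intervals in $g_v(z)=\int_0^{v\cdot z}\tanh'(y+x)dx$, we get
$g_v(z)\le(1+e^2)g_{v'}(z)$. The case $v\cdot z<-2$ is symmetric.
\item If $|v\cdot z|\le2$, then $|g_v(z)|\le e^4\tanh'(y)|v\cdot z|$. By Cramer's rule, the
coordinates of $v$ in the chosen basis lie in $[-1,1]$. So some basis vector has
$|v'\cdot z|\ge|v\cdot z|/q$, and $|g_{v'}(z)|\ge e^{-2}\tanh'(y)|v\cdot z|/q$.
\end{itemize}
This proves (\ref{kernel}). It follows that
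\[
E\sup_{v\in\mathcal V}g_v(Z)^2\le C\sum_{v'\in\mathcal V'}\|g_{v'}\|^2+4P(|Z|>R_\delta)
\le C(\delta R_\delta)^k\delta^2+CR_\delta^{-s}\le C\delta^\tau.\quad\blacksquare
\]

\section{Rate of convergence of $\hat W_n$}
\subsection{Cases of efficiency}
The positive statements use only classical arguments. Let
$S_n:=n^{-1/2}\sum_t\dot F(Z_t)^T\Gamma_0^{-1}\varepsilon_t$. Let $\tilde W_n$ minimize the
cost $U_n$ with its sum restricted to the observations with $|Z_t|\le\log n$.

\begin{Prop}\label{P1}
If $E|Z|^2<\infty$, or if $q=1$, then
\[
\sqrt n(\hat W_n-W^0)=I_0^{-1}S_n+o_P(1)\stackrel{Law}{\longrightarrow}\mathcal N(0,I_0^{-1}).
\]
The same holds for $\tilde W_n$ as soon as $I_0$ is finite.
\end{Prop}
\paragraph{proof}
By (\ref{ident}) and (\ref{low}), $\hat W_n$ is consistent. Near $W^0$, the function
$\xi_t(W)$ is Lipschitz with a square integrable constant $\Lambda_t$; for $q=1$ this comes
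from (\ref{sat}). By van der Vaart \cite[Example 19.7 and Corollary 19.35]{vdV},
\begin{equation}\label{maximal}
E\sup_{|W-W^0|\le\delta}|\Delta_n-D|\le C\delta\,(E\Lambda_t^2/n)^{1/2}.
\end{equation}
Using (\ref{ident}), (\ref{low}) and Markov's inequality on dyadic shells, we obtain
$|\hat W_n-W^0|=O_P((E\Lambda_t^2/n)^{1/2})$. For such a Lipschitz family, differentiable at
$W^0$, Lemma 19.31 of \cite{vdV} states that $n(\Delta_n-D)(W^0+w/\sqrt n)$ differs from its
linear part in $w$ by $o_P(1)$, for any $w=O_P(1)$. With (\ref{up}) and dominated convergence
for $nD$, this gives
\[
nV_n(W^0+w/\sqrt n)=w^TI_0w-2w^TS_n+o_P(1).
\]
We conclude by comparing $w=\sqrt n(\hat W_n-W^0)$ with $w=I_0^{-1}S_n$.

For $\tilde W_n$, multiply every term by $1_{|Z_t|\le\log n}$. We still have
$\hat\Gamma\to\Gamma_0$ in probability, and (\ref{maximal}) holds on all of $\Theta$ with
$\Lambda_t=C(1+|\varepsilon_t|)\log n$. So (\ref{up}) and (\ref{low}) remain valid, and the
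first inequality in (\ref{ident}) gives $\sqrt n|\tilde W_n-W^0|=O_P(\log n)$. For
$|w|\le\log^2n$, expand $f_W$ to the second order with a third order remainder. The terms
$\partial_W^2F_{W^0}(Z_t)\varepsilon_t^T$ are centered, so all the errors are
$O_P(n^{-1/2}\log^Cn)$. Uniformly in such $w$,
\[
nV_n(W^0+w/\sqrt n)=w^T\hat Iw-2w^T\hat S+o_P(1),
\]
where $\hat I$ and $\hat S$ are the trimmed empirical versions of $I_0$ and $S_n$, with
$\hat\Gamma$ in place of $\Gamma_0$. Since $E|\dot F(Z)|^2<\infty$, we have
$\hat I=I_0+o_P(1)$ and $\hat S=S_n+o_P(1)$. We conclude as before. $\blacksquare$

\subsection{Unfavourable input laws}
Our input laws will satisfy (\ref{tails}a) and
\begin{equation}\label{supp}
m(z)\ge c|z|^\beta\quad\text{for all large $z$ in the support of $P$.}
\end{equation}
By (\ref{sat}), $\dot F$ is then bounded on the support, so $I_0$ is finite. Also
$\delta|z|=(|z|/R_\delta)^{1-\beta}|z|^\beta$. So, for small $\delta$ and $z$ in the support,
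(\ref{sat}) gives
\begin{equation}\label{near}
|W-W^0|\le\delta,\quad|z|\le cR_\delta\quad\Longrightarrow\quad|f_W(z)|\le C\delta .
\end{equation}
Since $P(|Z|>cR_\delta)\le C\delta^\tau$, we deduce
\begin{equation}\label{ball}
E\sup_{|W-W^0|\le\delta}|f_W(Z)|^2\le C\delta^\tau .
\end{equation}

Let $\mathcal D\subset(0,1)$ accumulate at $0$. We say that the MLP \emph{isolates inputs at
the scales} $\mathcal D$ if there is a vector $a\ne0$ with the following property. For each
$\delta\in\mathcal D$, there are a set $A_\delta$ and a measurable map $z\mapsto W_z$ from
$A_\delta$ to $\Theta$ such that, uniformly on $A_\delta$ as $\delta\to0$,
\[
P(A_\delta)\asymp\delta^\tau,\qquad\|f_{W_z}\|\le C\delta,\qquad f_{W_z}(z)\to a .
\]

\begin{Lem}\label{L4}
Assume (\ref{tails}a), (\ref{supp}), and that the MLP isolates inputs at the scales
$\mathcal D$. Let the noise be multivariate Student with $r>2$ degrees of freedom. Then
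\begin{equation}\label{lower}
\lim_{\mu\to0}\ \limsup_{n\to\infty}P\bigl(|\hat W_n-W^0|>\mu n^{-\rho}\bigr)=1 .
\end{equation}
If $\mathcal D$ is an interval $(0,\delta_0)$, this holds with $\liminf$ in place of $\limsup$.
\end{Lem}
\paragraph{proof}
Fix $\lambda\in(0,1)$. Let $n\to\infty$ and $\delta\in\mathcal D$ vary so that
$\delta/\delta_n\to\lambda$. This is possible along a subsequence, and along all $n$ if
$\mathcal D$ is an interval. Put $\kappa:=a^T\Gamma_0^{-1}a$ and $x:=Kn\delta^2\to\infty$, with
a constant $K$ chosen below. Call the index $t$ \emph{good} if
\[
Z_t\in A_\delta\qquad\text{and}\qquad
|\varepsilon_t-xa|\le\frac{\kappa x}{2|\Gamma_0^{-1}a|}.
\]
In that case $2a^T\Gamma_0^{-1}\varepsilon_t\ge\kappa x$ and $|\varepsilon_t|\asymp x$. The
Student density is of order $x^{-r-d}$ on this ball. By (\ref{balance}), the probability $\pi$
that $t$ is good satisfies $n\pi\asymp K^{-r}\lambda^{\tau-2r}$.

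Condition on a good observation $t$, and let $W=W_{Z_t}$. By Chebyshev's inequality,
$|\sum_{t'\ne t}\xi_{t'}(W)|\le Cn\delta^2$ except with probability $O(1/(n\delta^2))$. Since
$n\pi$ is bounded, this holds for all good $t$ with probability tending to one. Then
(\ref{up}) gives
\[
nV_n(W_{Z_t})\le Cn\delta^2-(\kappa-o_P(1))Kn\delta^2,
\]
where $C$ depends on neither $K$ nor $\lambda$. Fix $K>(C+1)/\kappa$. With probability at
least $1-\exp(-c\lambda^{\tau-2r})-o(1)$, a good index exists and
$\min_\Theta V_n\le-\lambda^2\delta_n^2/2$.

On the other hand, apply Lemma~\ref{L1} with $\gamma=\lambda^2/4$. By (\ref{jump}),
(\ref{ball}) and (\ref{balance}), we have $J_n\le c_\gamma n\delta_n^2$ on the whole ball
$|W-W^0|\le\mu\delta_n$, except with probability $Cc_\gamma^{-r}\mu^\tau$. Then
$V_n\ge-\lambda^2\delta_n^2/4$ on this ball, which therefore contains no minimizer. Let
$\mu\to0$, then $\lambda\to0$. $\blacksquare$

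\medskip
With one hidden layer, tilting a single unit cuts a small cap from a remote sphere.

\begin{Lem}\label{L5}
Let $q\ge3$ and $k=(q-2)/2$. For every regular MLP with one hidden layer, there is an input
law satisfying (\ref{tails}a) and (\ref{supp}) for which the MLP isolates inputs along a
sequence of scales.
\end{Lem}
\paragraph{proof}
Write $u:=u_1^0$ and $b:=b_1^0$; regularity gives $a_1^0\ne0$. The unit sphere of $u^\perp$ has
dimension $q-2$. Choose in it a closed cap $\Omega$ of positive radius on which
$u_j^0\cdot\omega\ne0$ for every $u_j^0$ not parallel to $u$. For $\omega\in\Omega$ put
\begin{equation}\label{points}
z(L,R,\omega):=-Lu/|u|^2+R\omega .
\end{equation}
If $L/R>0$ is small, this point satisfies $|z|\asymp R$ and $m(z)\ge cL$.

Take $R_1$ large and $R_{i+1}:=R_i^{2+2/s}$. With probability $R_i^{-s}$, let
$Z=z(R_i^\beta,R_i,\omega)$ with $\omega$ uniform on $\Omega$; we call this cluster $i$. With
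the remaining probability, let $Z$ be uniform on $[0,1]^q$. Conditions (\ref{tails}a) and
(\ref{supp}) hold.

For large $i$, let $L:=R_i^\beta$ and $\delta:=L/R_i$, so that $R_\delta=R_i$. Let $A_\delta$ be
cluster $i$, which has probability $\delta^\tau$. For $z=z(L,R_i,\omega_0)$, define $W_z$ by
replacing $u$ with $u+\delta\omega_0$. At the point $z(L,R_i,\omega)$,
\[
f_{W_z}=a_1^0\bigl(\tanh(b-L|\omega-\omega_0|^2/2)-\tanh(b-L)\bigr).
\]
At $\omega=\omega_0$ this tends to $a:=(1+\tanh b)a_1^0$. Its norm is at most
$C(e^{-L|\omega-\omega_0|^2}+e^{-2L})$, so its mean square over $\Omega$ is $O(L^{-k})$. Thus
cluster $i$ contributes $O(R_i^{-s}L^{-k})=O(\delta^2)$ to $\|f_{W_z}\|^2$. The cube and the
earlier clusters contribute $O(\delta^2)$ by (\ref{near}). The later clusters have total
probability $O(\delta^2)$. $\blacksquare$

\medskip
With a second hidden layer, the cap can be replaced by a thin tube.

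\begin{Lem}\label{L6}
Let $q\ge2$, $k=q-1$ and $d\ge1$. There are a regular fully connected MLP with two hidden
layers, and an input density satisfying (\ref{tails}a) and (\ref{supp}), for which the MLP
isolates inputs at all small scales. If $q=2$, one hidden layer is enough.
\end{Lem}
\paragraph{proof}
Write $z=(x,y)\in\R^k\times\R$. The first layer has the $2k$ units $\tanh(x_i\pm1)$. Let
$\psi(x_i):=\tanh(x_i+1)-\tanh(x_i-1)$ and
\[
g_S(x):=c_*+\sum_{i\in S}\psi(x_i),\qquad
\Psi(x):=\sum_{S\subset\{1,\dots,k\}}(-1)^{|S|}\tanh g_S(x).
\]
We take $F_{W^0}(z):=a_*\Psi(x)$ with $a_*\in\R^d\setminus\{0\}$. The second layer has one unit
for each nonempty $S$, and the empty set gives the output bias. Since $\Psi$ is a mixed
difference of $\tanh$ with steps $\psi(x_i)$, we have $|\Psi(x)|\le C\prod_i\psi(x_i)$. So $\Psi$
is square integrable and vanishes at infinity. As $c_*\to\infty$,
$\Psi(0)\sim-2e^{-2c_*}(1-e^{-2\psi(0)})^k$, so we can fix $c_*>0$ with $\Psi(0)\ne0$.

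\emph{The input law.} With probability $1/2$, let $Z$ be uniform on $[0,1]^q$. Otherwise let
$Z=(R^\beta X,R)$, where $X$ is uniform on $[1,2]^k$, and $R$ is independent of $X$ with
$P(R>t)=t^{-s}$ for $t\ge1$. Conditions (\ref{tails}a) and (\ref{supp}) hold. Let $A_\delta$ be
the part of the support where $R_\delta\le y\le2R_\delta$, so that
$P(A_\delta)\asymp\delta^\tau$. For $z=(x,y)\in A_\delta$ put $\theta:=x/y$, and change the first
layer so that
\[
F_{W_z}(x',y')=a_*\Psi(x'-\theta y').
\]
Then $|W_z-W^0|\le C\delta$ and $f_{W_z}(z)\to a_*\Psi(0)$. By (\ref{near}), the region
$|Z|\le cR_\delta$ contributes $O(\delta^2)$ to $\|f_{W_z}\|^2$. Given $R$, the density of
$R^\beta X$ is at most $R^{-\beta k}$. So the remaining region contributes at most
$CR_\delta^{-s}R_\delta^{-\beta k}\int\Psi^2=O(\delta^2)$.

\emph{Regularity.} We examine complex poles, in the spirit of Fefferman \cite{Fef}. Suppose that
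the derivative of $F_W$ at $W^0$ in some direction is identically zero. Denoting the
components of this direction by dots, we have
\begin{equation}\label{tangent}
\dot a_\emptyset+\sum_{S\ne\emptyset}
\bigl(\dot a_S\tanh g_S+(-1)^{|S|}a_*\dot g_S\tanh'g_S\bigr)=0,
\end{equation}
\[
\dot g_S=\dot c_S+\sum_{i,\pm}\dot w_{S,i,\pm}\tanh(x_i\pm1)
+\sum_{i\in S,\pm}\pm\ell_{i,\pm}(z)\tanh'(x_i\pm1),
\]
where the affine functions $\ell_{i,\pm}$ are the variations of the first layer. The identity
(\ref{tangent}) extends meromorphically to the connected set of $z\in\mathbb C^q$ at which no
$x_i$ is a pole of $\psi$.

Near the simple pole $1+\mathrm i\pi/2$, the function $1/\psi$ is a local coordinate. Fix $y$,
and positive numbers $\lambda_i$ whose subset sums $\lambda_S$ are distinct. For complex $t$ of
large modulus, define $x_i(t)$ near this pole by $\psi(x_i(t))=\lambda_it$. On this curve,
$g_S=c_*+\lambda_St$ and $\dot g_S$ is meromorphic at $t=\infty$. The poles of $\tanh g_S$ form
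an unbounded sequence on the line $\mathrm{Re}\,t=-c_*/\lambda_S$, and these lines are distinct.
So the double poles in (\ref{tangent}) force $\dot g_S$ to have zeros accumulating at infinity.
Hence $\dot g_S=0$ on the curve. The simple poles then give $\dot a_S=0$, and finally
$\dot a_\emptyset=0$.

As $(\lambda_i)$ and $y$ vary, the coordinates $(1/\psi(x_1),\dots,1/\psi(x_k),y)$ of these curves
cover an open subset of $\R^q$. So $\dot g_S$ vanishes identically. Its double poles show that
each $\ell_{i,\pm}$ vanishes on two parallel complex hyperplanes, so $\ell_{i,\pm}=0$. Its simple
poles give $\dot w_{S,i,\pm}=0$, and then $\dot c_S=0$. The columns of $\dot F$ are thus
independent. It follows that $W\mapsto F_W$ is injective on a small closed ball around $W^0$,
which we take as $\Theta$.

If $q=2$ we may instead take $\Psi=\psi$. This has one hidden layer, and the pole argument just
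given for $\dot g_S$ proves its regularity. $\blacksquare$

\subsection{The exact rate}
\begin{Prop}\label{P2}
Let $0<s<2\le r$, and let $\rho$ be given by (\ref{rate}) for the class considered.
\begin{enumerate}
\item For every MLP of class (A) or (B) and all laws satisfying (\ref{tails}),
\[
|\hat W_n-W^0|+\|F_{\hat W_n}-F_{W^0}\|=O_P(n^{-\rho}).
\]
\end{enumerate}
Now let the noise be Student with $r>2$ degrees of freedom, with any $d$ and $\Gamma_0$.
\begin{enumerate}
\setcounter{enumi}{1}
\item For every $q\ge2$, there are a MLP of class (A) with at most two hidden layers and an input
law such that (\ref{tails}) holds, $I_0$ is finite, and
\[
\lim_{\mu\to0}\ \liminf_{n\to\infty}P\bigl(|\hat W_n-W^0|>\mu n^{-\rho}\bigr)=1 .
\]
\item For every MLP of class (B), there is an input law such that (\ref{tails}) holds, $I_0$ is
finite, and (\ref{lower}) holds.
\end{enumerate}
\end{Prop}
\paragraph{proof}
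Apply Lemma~\ref{L1} with $\gamma=c_0/2$. Since $V_n(\hat W_n)\le0$, on the event of that lemma
$\|f_{\hat W_n}\|>\delta_n$ implies $J_n(\hat W_n)>c_\gamma n\|f_{\hat W_n}\|^2$. If
$2^{l-1}\delta_n<\|f_{\hat W_n}\|\le2^l\delta_n$ with $l\ge1$, we therefore have
\[
\max_t|\varepsilon_t|H_{2^l\delta_n}(Z_t)>c_\gamma4^{l-1}n\delta_n^2 .
\]
By (\ref{jump}), Lemma~\ref{L2} or \ref{L3}, and (\ref{balance}), this has probability at most
$C2^{-l(2r-\tau)}$. The series converges, so $\|f_{\hat W_n}\|=O_P(\delta_n)$. With (\ref{ident})
this proves the first point. The other two follow from Lemma~\ref{L4}, combined with
Lemmas~\ref{L6} and \ref{L5} respectively. $\blacksquare$

\medskip
We remark that $\rho$ is also the best exponent under the moment conditions $E|Z|^s<\infty$ and
$E|\varepsilon|^r<\infty$, including $r=2$. Indeed, these conditions imply (\ref{tails}), they hold
in the examples built with slightly larger indices, and $\rho$ is continuous in $(s,r)$. For
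instance, take four integrable inputs and a square integrable noise. The exponent is then $2/5$
in class (B) and $4/11$ in class (A), whereas the Lipschitz bound gives $1/3$.

\subsection{Gaussian noise}
With Gaussian noise, $\hat W_n$ is the maximum likelihood estimator. The second moment still
cannot be lowered, because a run of favourable errors can play the part of one large error.

\begin{Prop}\label{P3}
Let $q\ge3$ and let the noise be Gaussian. For every regular MLP with one hidden layer, there is
an input law with $E|Z|^s<\infty$ for all $s<2$ and with $I_0$ finite, such that
$\sqrt n|\hat W_n-W^0|\to\infty$ in probability along a subsequence.
\end{Prop}
\paragraph{proof}
We keep $u$, $b$, $\Omega$ and the points (\ref{points}). Let $a:=2a_1^0$ and
$\kappa:=a^T\Gamma_0^{-1}a$. Let $B$ be a ball around $a$ such that
$a^T\Gamma_0^{-1}(2v-a)\ge\kappa/2$ for $v\in B$. Let $\pi_i>0$ be the probability that a sample
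of noises of Poisson(1) size has exactly $i^3$ terms, all in $B$. Choose
$M_i:=\lceil i/\pi_i\rceil$ distinct points $\omega_{il}\in\Omega$, and a number
$\gamma_i\in(1/2,1)$ larger than all their mutual scalar products.

For integers $n_i$ to be chosen, put $L_i:=\log^2n_i$ and $R_i:=L_i\sqrt{n_i}/i$. Cluster $i$
consists of the atoms $z_{il}:=z(\gamma_iL_i,R_i,\omega_{il})$, each of mass $1/n_i$. The
remaining mass is uniform on $[0,1]^q$. We take the $n_i$ large and increasing so fast that:
\begin{itemize}
\item $M_iR_i^{2-1/i}/n_i\le2^{-i-1}$, which gives all the moments of order less than $2$;
\item $n_i\sum_{j>i}M_j/n_j\to0$ and $iR_{i-1}/\sqrt{n_i}\to0$;
\item with probability at least $1-2e^{-i}$, in a sample of size $n_i$, some atom $z_{il}$ is
drawn exactly $i^3$ times, always with a noise in $B$.
\end{itemize}
The last point is possible because, for fixed $i$ and $n_i\to\infty$, the counts of the $M_i$
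atoms become independent Poisson(1) variables. Since $m(z_{il})\ge cL_i$, the function
$|z|^2e^{-m(z)}$ is bounded on the support, and $I_0$ is finite by (\ref{sat}).

Let $n=n_i$. With probability tending to one, no input falls in a later cluster. Suppose that the
first two derivatives of $F_W(z)$ in $W$ are bounded by a fixed constant for $|W-W^0|\le\delta$
and $z$ in a set $Q$. Then Taylor's formula gives
\begin{equation}\label{taylor}
\sup_{|W-W^0|\le\delta}\Bigl|\sum_t\xi_t(W)1_Q(Z_t)\Bigr|=O_P(\sqrt n\,\delta+n\delta^2).
\end{equation}
By (\ref{sat}), this applies with $\delta=ci/\sqrt n$, for a small $c$, and with $Q$ made of the
cube and the clusters up to $i$. So $nV_n=O_P(i^2)$ uniformly on the ball of radius $ci/\sqrt n$.

Now take an atom $z_{il}$ as in the third point, and define $W$ by replacing $u$ with
$u+i\omega_{il}/\sqrt n$. By (\ref{taylor}), the cube and the earlier clusters contribute
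$O_P(i^2)$ to $n\Delta_n(W)$. At $z_{il'}$, the argument of the first unit moves from
$b-\gamma_iL_i$ to $b+L_i(\omega_{il}\cdot\omega_{il'}-\gamma_i)$. So $f_W(z_{il'})$ is within $1/n$
of $a1_{l'=l}$, provided $n_i$ was taken large enough. By (\ref{up}),
\[
nV_n(W)\le-(\kappa/2-o_P(1))\,i^3+O_P(i^2).
\]
Hence $\sqrt n|\hat W_n-W^0|>ci$ with probability tending to one. $\blacksquare$

\medskip
The proofs use the cost function only through (\ref{up}) and (\ref{low}). The generalized least
square cost with the true covariance satisfies both, with $\Gamma_0$ in place of $\hat\Gamma$.
So the three propositions hold for it too, and knowing $\Gamma_0$ does not help.

\section{Conclusion}
For regular $\tanh$ MLP, the third moment of the input in \cite{R1} can be replaced by the second
and by no smaller order. Below the second moment, with polynomial noise tails, the worst rate of
$\hat W_n$ is $n^{-\rho}$. Although the model is parametric, this exponent depends on the number of
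inputs, and it differs between classes (A) and (B). For one hidden layer and $q\ge3$ without the
rank condition, our bounds place the exponent between these two values but do not determine it.
In all the examples, the loss comes from the estimator and not from the data: the trimmed
estimator $\tilde W_n$ has the limit $\mathcal N(0,I_0^{-1})$ whenever $I_0$ is finite.

\end{document}
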